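# How Many Cut Trees Does the Parametric Multi-Terminal Flow Problem Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider an undirected network on $n$ vertices in which $k$ edges have independent parametric capacities. Berthomé, Diallo and Ferreira showed that $2^k$ Gomory-Hu cut trees determine the all pairs maximum flows for all values of the parameters. We show that the room for shrinking this description is governed by the graph $H$ formed by the parametric edges.

Let $\nu(H)$ be the largest possible number of linear pieces of a single maximum flow function. For fixed $H$, the all pairs problem needs $\nu(H)n+O(1)$ cuts in the worst case. If the constant capacities are integers of $\omega(\log n)$ bits, it also needs asymptotically the storage of $\nu(H)$ trees. We prove that $\nu(H)=2^k$ exactly when $H$ is a disjoint union of stars, and that $\nu(H)\ge 2^{k-O(\sqrt{k\log k})}$ for every forest. Our main result is that the latter bound is sharp: for a path, $\nu(H)=2^{k-\Theta(\sqrt{k\log k})}$.

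**Keywords:** Multi-Terminal Flows, Cut Tree, Parametric Flows, Lower Bounds, Submodular Functions, Entropy

## 1 Introduction

In 1961, Gomory and Hu [10] showed that one tree, the GH cut tree, displays a minimum cut for every pair of vertices of an undirected network. Elmaghraby [8] studied how the flows react when one capacity varies, and Somers and Adler [17] treated several varying capacities for a single pair of vertices. In 2003, Berthomé, Diallo and Ferreira [4] solved the all pairs problem for $k$ independent parametric edges (see also [2]). They delete or contract each of these edges and compute the $2^k$ resulting GH cut trees. Thus at most $2^k(n-1)$ cuts answer every query.

Some exponential growth is known to be unavoidable. Parallel two-edge paths give one pair of vertices $2^k$ different minimum cuts, as noted for instance by Gitik and Cohen [9]. Krauthgamer and Rika [13] proved that storing the minimum cuts between all bipartitions of $k$ terminals takes $2^{\Omega(k)}$ words. Assadi, Khanna, Li and Tannen [1] related that problem to storing one maximum flow under edge insertions. These results do not determine the joint dependence on $n$ and $k$, nor the effect of the position of the parametric edges. Cut counting for other families of queries appears in [12, 6], and the sensitivity oracles of [3, 5] handle a single edge update at an arbitrary position.

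In this paper, we determine how far the bound of [4] can be lowered. Let $H$ be the graph formed by the parametric edges, and let $r\le k$ be the number of edges in a spanning forest of $H$. Let $\nu(H)$ be the largest number of linear pieces of a maximum flow function, over all networks whose parametric edges form $H$. We prove the following.

- For every $H$, we have $2^{r-2\sqrt{r\log(r+1)}}\le\nu(H)\le 2^r$. Moreover, $\nu(H)=2^k$ if and only if every component of $H$ is a star.
- For the path $P_k$ with $k$ edges, $\nu(P_k)=2^{k-\Theta(\sqrt{k\log k})}$ as $k\to\infty$. This is the main result.
- For fixed $H$, the all pairs problem needs $\nu(H)n+O_H(1)$ cuts in the worst case. With $B$-bit integer capacities and $B/\log n\to\infty$, its optimal encoding has $(\nu(H)+o(1))nB$ bits, while one cut tree takes $(1+o(1))nB$ bits.

In this sense, not even one of the $2^k$ trees can be spared for a star or a matching. For a path, a factor superpolynomial in $k$ can always be saved, and no forest allows a saving beyond $2^{O(\sqrt{k\log k})}$. All these statements concern the size of the solution, not the time needed to compute it.

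Sec. 2 gives the definitions. Sec. 3 contains the constructions for a single maximum flow and a numerical example. Sec. 4 proves the upper bound for paths, and Sec. 5 passes to all pairs. Sec. 6 concludes.

## 2 Definitions and Preliminaries

Logarithms are in base 2. For a vector $w$ and a set $D$, we write $w(D)=\sum_{v\in D}w_v$.

### 2.1 Definitions

A *network* $G$ has a vertex set $V$, a constant nonnegative capacity on each pair of vertices, and $k\ge1$ additional *parametric edges*. The capacities $\lambda_e$ of these edges range independently over $[0,\infty)$. They form a simple graph $H=(T,E)$ without isolated vertices, called the *pattern*.

For $X\subseteq V$, let $c(X)$ be the constant capacity of the cut $(X,V\setminus X)$. Its *type* $\delta(X)\subseteq E$ is the set of parametric edges that cross it.

For $Y\subseteq E$, the *extreme network* $G^Y$ is obtained by deleting $Y$ and contracting $E\setminus Y$. Its maximum flows are
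$$f^Y_{s,t}=\min\{c(X): s\in X,\ t\notin X,\ \delta(X)\subseteq Y\},$$
where $\min\emptyset=\infty$. The result of [4] rests on the following consequence of the max-flow min-cut theorem:
$$f_{s,t}(\lambda)=\min_{Y\subseteq E}\big(f^Y_{s,t}+\lambda(Y)\big).\tag{1}$$

**Definition 1** *A set $Y\subseteq E$ is essential for $(s,t)$ if $f^Y_{s,t}$ is finite and $f^Y_{s,t}<f^{Y'}_{s,t}$ for every $Y'\subsetneq Y$. We denote by $\nu(H)$ the largest number of essential sets of one pair, over all networks with pattern $H$.*

An essential set $Y$ gives the unique smallest term of (1) when $\lambda$ is zero on $Y$ and large elsewhere. The other terms can be dropped. So the essential sets correspond exactly to the linear pieces of $f_{s,t}$. If $Y$ is essential, every cut attaining $f^Y_{s,t}$ has type exactly $Y$.

### 2.2 Submodular functions and stable sets

A set function $F$ is *submodular* if $F(S)+F(S')\ge F(S\cap S')+F(S\cup S')$ for all $S,S'$. Equivalently,
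$$F(Z\setminus D)-F(Z)\ \ge\ F(Z'\setminus D)-F(Z')\qquad\text{whenever } D\subseteq Z'\subseteq Z.\tag{2}$$
We use two results of Edmonds [7]. Let $g$ be submodular on the subsets of a finite set $U$, with $g(\emptyset)=0$.

- **(E1)** For every $Z\subseteq U$ there is a vector $b$ with $b(D)\le g(D)$ for all $D$, and with equality for $D=Z$ and $D=U$.
- **(E2)** If $g\ge-\varepsilon$, there is a vector $w\ge0$ with $w(U)\le\varepsilon$ and $g(D)+w(D)\ge0$ for all $D$.

**Definition 2** *Let $F$ be a function on the subsets of $T$. A set $S\subseteq T$ is stable if $F(S)<F(S')$ for every $S'\ne S$ with $\delta(S')\subseteq\delta(S)$.*

**Lemma 1** *Let $s,t\notin T$ and $F(S)=\min\{c(X):s\in X,\ t\notin X,\ X\cap T=S\}$. Then $F$ is submodular, and $S\mapsto\delta(S)$ is an injection from the stable sets to the essential sets. Moreover, for some network with pattern $H$ and integer capacities, $F$ is one-to-one and has $\nu(H)$ stable sets.*

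**Proof:** Submodularity of $F$ follows by applying that of $c$ to two optimal cuts. The injection is immediate from the definitions. It is onto when $F$ is one-to-one: for an essential $Y$, the minimizer of $F$ subject to $\delta(S)\subseteq Y$ is stable and has type $Y$.

Now take a network and a pair attaining $\nu(H)$. Attach a new source and a new sink to the old ones by edges of very large capacity. Then perturb the capacities slightly, to rational values for which distinct cuts have distinct capacities. Essential sets remain essential under both operations. Finally, clear the denominators. □

## 3 Constructions for a single maximum flow

### 3.1 An arbitrary pattern

To obtain many stable sets, we would like to reward a cut for separating the ends of a parametric edge. This amounts to a negative capacity. We simulate one with positive capacities, on the sets that meet certain layers in prescribed numbers of vertices.

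**Theorem 1** *If a spanning forest of $H$ has $r$ edges, then $2^{r-2\sqrt{r\log(r+1)}}\le\nu(H)\le2^r$.*

**Proof:** There are $2^r$ possible types, which gives the upper bound.

Let $d=\lceil\sqrt{r/\log(r+1)}\,\rceil$ and root each tree of a spanning forest. Some residue class of depths modulo $d$ contains at most $r/d$ non-root vertices. Detach these vertices from their parents. The new forest has layers $L_0,\dots,L_{d-1}$, where $L_0$ is the set of roots, and at least $r-r/d$ vertices lie outside $L_0$.

Put $q_0=|L_0|$ and $q_j=\lfloor|L_j|/2\rfloor$ for $j\ge1$. Call $S\subseteq T$ *balanced* if $|S\cap L_j|=q_j$ for all $j$. The number of balanced sets is at least
$$\prod_{j=1}^{d-1}\frac{2^{|L_j|}}{|L_j|+1}\ \ge\ \frac{2^{r-r/d}}{(r+1)^{d-1}}\ \ge\ 2^{r-2\sqrt{r\log(r+1)}}.$$

We build a network on $T\cup\{s,t\}$ in which all of them are stable. Let $W=3|T|^2$. An edge *of level $j$* has capacity $W^{d-j}$, and parallel edges add up. Join every root to $s$ by an edge of level 0. For $v\in L_j$ with $j\ge1$, let $p$ be its parent and put $\ell=|L_{j-1}|$ and $q=q_{j-1}$. Give $v$ the following edges of level $j$:

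- one edge to each vertex of $L_{j-1}\setminus\{p\}$;
- $\ell-q$ edges to $s$ and $q$ edges to $t$.

Suppose that exactly $q$ vertices of $L_{j-1}$ are on the side of $s$. Then $\ell-1$ of these edges lead to the side containing $p$, and $\ell$ lead to the other side. So, at level $j$, separating $v$ from $p$ costs one edge less than keeping them together.

Let $S$ be balanced, and let $S'\neq S$ satisfy $\delta(S')\subseteq\delta(S)$. Let $L_j$ be the first layer on which they differ. They pay the same at all levels below $j$. If $j=0$, then $S'$ cuts more edges of level 0. If $j\ge1$, each vertex of $L_j$ on which they differ is separated from its parent by exactly one of the two sets, and this set must be $S$. So again $S'$ cuts at least one more edge of level $j$. The edges of levels above $j$ have total capacity at most $2|T|^2W^{d-j-1}<W^{d-j}$. Hence $F(S)<F(S')$, and Lemma 1 concludes. □

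### 3.2 Patterns that attain $2^k$

**Theorem 2** *We have $\nu(H)=2^k$ if and only if every component of $H$ is a star.*

**Proof:** If all components are stars, use the previous network with $d=2$, the centres in $L_0$ and the leaves in $L_1$. The stability argument never uses the size of $S$ in the last layer. So all $2^k$ sets containing $L_0$ are stable.

For the converse, we first show that $\nu(P_3)\le7$. Number the vertices $1,2,3,4$ along the path, take $F$ as in the last part of Lemma 1, and suppose that there are eight stable sets. After exchanging $s$ and $t$ if necessary, $\{1,3\}$ is stable, and hence is the unique minimizer of $F$. Submodularity gives
$$F(\{1,4\})+F(\{1,3\})\ge F(\{1\})+F(\{1,3,4\}),$$
$$F(\{2,3\})+F(\{1,3\})\ge F(\{1,2,3\})+F(\{3\}).$$
Thus $F(\{1,4\})>F(\{1\})$ and $F(\{2,3\})>F(\{1,2,3\})$. No set of type $\{12,34\}$ is stable, a contradiction.

If $\nu(H)=2^k$, then $H$ is a forest by Theorem 1. A component that is not a star would contain a $P_3$. Deleting all other parametric edges would then leave eight essential sets, which is impossible. □

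### 3.3 Numerical example: three parametric capacities

Give the edges $12$, $23$, $34$ the capacities $\lambda_1,\lambda_2,\lambda_3$. Join $s$ to the vertices 1 and 3 with capacities 2 and 5. Join $t$ to the vertices 2 and 4 with capacities 6 and 3. Then
$$f_{s,t}=\min(7,\ 5+\lambda_1,\ 5+\lambda_2,\ 6+\lambda_3,\ 3+\lambda_1+\lambda_2,\ 2+\lambda_2+\lambda_3,\ \lambda_1+\lambda_2+\lambda_3).$$
All seven terms are essential, so $\nu(P_3)=7$.

## 4 On a path of parametric edges

In this section, we show that the loss in Theorem 1 is unavoidable.

**Theorem 3** *As $k\to\infty$, we have $\nu(P_k)=2^{k-\Theta(\sqrt{k\log k})}$.*

The construction of Theorem 1 loses one bit for each root and a logarithmic number of bits for each layer. We show that every network suffers one of these two losses. To do so, we read a random stable set vertex by vertex. The reading spreads from some *seeds*, which play the role of the roots and each reveal a constant loss of entropy. It proceeds in *rounds*, which play the role of the layers and each reveal a logarithmic loss.

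We borrow four general devices: Marton's coupling [15], the restoration of entropy by reading coordinates as in [11], Lubell's random chains [14], and the low sensitivity of shallow decision trees to a small bias, as in [16].

Throughout, the path has vertices $T=\{1,\dots,N\}$ with $N=k+1$, and $F$ is any one-to-one submodular function on the subsets of $T$. Let $\mathcal S$ be its family of stable sets, and write $|\mathcal S|=2^{N-\Delta}$. By Lemma 1 and Theorem 1, it suffices to prove that $\Delta=\Omega(\sqrt{N\log N})$. We take $N$ large and fix
$$\alpha=10^{-3},\qquad C=10^5,\qquad m=\lceil\sqrt{N\log N}\,\rceil,\qquad M=200Cm.$$

We identify sets with 0-1 strings. A *run* is a maximal interval on which the string is constant. A set $S$ is stable exactly when it minimizes $F$ among all unions of runs of $S$. Replacing $F(S)$ by $F(T\setminus S)$ exchanges the roles of 0 and 1, and we use this symmetry freely.

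### 4.1 States and regularity

A *state* $Q$ consists of a set $U$ of unread vertices and a set $A\subseteq T\setminus U$ of vertices read with value 1. We identify it with the cube $\{Z:A\subseteq Z\subseteq A\cup U\}$. It is *live* if it contains a stable set. Its *oscillation* is $\operatorname{osc}(Q)=\max_QF-\min_QF$. The oscillation is positive if $U\ne\emptyset$, and it cannot increase when more vertices are read.

In a live state, let $X\subseteq U$ be the random set for which $A\cup X$ is uniform in $\mathcal S\cap Q$. The state is *regular* if the Shannon entropy satisfies
$$\operatorname{Ent}(X\cap I)\ge(1-\alpha^2)|I|\qquad\text{for all } I\subseteq U.\tag{3}$$

**Lemma 2** *In a regular state, for every vector $w\ge0$ on $U$, one can couple $X$ with a uniform subset $Z$ of $U$ so that $\mathbb E\,w(X\triangle Z)\le\alpha\,w(U)$.*

**Proof:** Order $U$ by decreasing weight and generate the bits $X_i,Z_i$ in this order. Given the past, let $X_i$ have its conditional law and let $Z_i$ be a fair bit. Couple them so that they differ with probability $|p_i-\frac12|$, where $p_i=\Pr(X_i=1\mid X_1,\dots,X_{i-1})$.

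A bit with mean $p$ has entropy at most $1-(p-\frac12)^2$. By the chain rule and (3), $\sum_{i\le j}\mathbb E(p_i-\frac12)^2\le\alpha^2j$ for every $j$. By the Cauchy-Schwarz inequality, $\sum_{i\le j}\Pr(X_i\ne Z_i)\le\alpha j$. Summation by parts against the decreasing weights gives the claim. □

### 4.2 The fronts control the oscillation

A *centre* is a vertex $v<N$ with $v\equiv2\pmod 3$, and its *block* is $\{v-1,v,v+1\}$. The blocks are disjoint.

A *front* of a state is a read vertex with an unread neighbour. We denote the set of fronts by $\Pi$. For $a\in\{0,1\}$, a front is *$a$-proper* if it is a centre, has value $a$, and has a read neighbour of value $1-a$. The state is *$a$-ready* if all its fronts are $a$-proper. In that case $U\cup\Pi$ is a union of runs of every member of $Q$.

**Lemma 3** *In a regular 1-ready state, $\operatorname{osc}(Q)\le60P$, where $P=F(A\setminus\Pi)-F(A)$.*

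**Proof:** By (E1), for $Z\subseteq U$ we can write
$$F(A\cup Z)=F(A)+b(Z)+g(Z),$$
where $g$ is submodular and nonnegative, and $g(\emptyset)=g(U)=0$. Let $\gamma=\max g$, $\beta=\sum_v|b_v|$, $b_v^-=\max(-b_v,0)$ and $\beta^-=b^-(U)$. Then $\operatorname{osc}(Q)\le\beta+\gamma$. We bound these quantities in three steps.

*Step 1.* Both $A\setminus\Pi$ and $A\cup U$ are unions of runs of the stable set $A\cup X$. Hence $b(X)+g(X)\le\min(P,b(U))$. Lemma 2 with weights $|b_v|$ gives $\mathbb E\,b(X)\ge b(U)/2-\alpha\beta$. It follows that
$$\mathbb E\,g(X)\le P/2+\alpha\beta,\qquad b(U)\le2P+2\alpha\beta.\tag{4}$$

*Step 2.* Let $Z^*$ maximize $g$. By (E1), there is a vector $y$ with $y(D)\le g(D)$ for all $D$, with $y(Z^*)=\gamma$ and $y(U)=0$. Its positive entries sum to at most $\gamma$, so $\sum_v|y_v|\le2\gamma$.

Let $Z$ be a uniform subset of $U$ and put $Z'=Z\triangle(U\setminus Z^*)$. Then $Z'$ is also uniform, and $\mathbb E\,y(Z\cap Z')=\mathbb E\,y(Z\cap Z^*)=\gamma/2$. Use Lemma 2 with weights $|y_v|$ to couple $X$ with $Z$, and a copy $X'$ of $X$ with $Z'$. This gives $\mathbb E\,y(X\cap X')\ge\gamma/2-4\alpha\gamma$.

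On the other hand, $y(X\cap X')\le g(X\cap X')\le g(X)+g(X')$, since $g$ is submodular and nonnegative. Therefore
$$\gamma\le5\,\mathbb E\,g(X).\tag{5}$$

*Step 3.* Let $D$ be the set of vertices $v\in U\setminus X$ that have $b_v<0$ and all their neighbours in $A\cup X$. Each of them is a run. By stability, $F(A\cup X\cup D)\ge F(A\cup X)$, and so $b^-(D)\le\gamma$.

Every read neighbour of an unread vertex has value 1. So if $X$ were uniform, each $v$ with $b_v<0$ would belong to $D$ with probability at least $1/8$. Apply Lemma 2 with $w_u=\sum_{v\in U,\,|v-u|\le1}b_v^-$. It yields $\mathbb E\,b^-(D)\ge(1/8-3\alpha)\beta^-$, and hence
$$\beta^-\le9\gamma.\tag{6}$$

By (4), (5) and (6), $\beta=b(U)+2\beta^-\le47P+92\alpha\beta$. Thus $P\ge0$ and $\beta\le52P$. Then (4) and (5) give $\gamma\le3P$. □

**Corollary 1** *Consider a regular 1-ready state with $U\ne\emptyset$ and $|\Pi|\le2m$, and put $\theta_Q=\operatorname{osc}(Q)/(240m)$. There is a nonempty set $B\subseteq\Pi$ such that $\Gamma=(A\setminus\Pi)\cup B$ satisfies*
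$$F(\Gamma\setminus D)-F(\Gamma)\ge\theta_Q|D|\qquad\text{for all }D\subseteq B.\tag{7}$$

**Proof:** Choose $B\subseteq\Pi$ minimizing $F((A\setminus\Pi)\cup B)+\theta_Q|B|$. This gives (7). By Lemma 3 we have $\theta_Q|\Pi|<P$, so $\Pi$ is a strictly better choice than $\emptyset$. □

We call $B$ the *batch* of the state. Batches of 0-ready states are defined by symmetry.

### 4.3 The reading procedure

Any state can be made $a$-ready by *walks*. A walk starts at an unread neighbour of a front that is not $a$-proper, and reads consecutive vertices away from that front. It stops when the vertex just read is an $a$-proper front, or when there is no unread next vertex.

The procedure starts with $U=T$ and performs rounds. A *round* consists of Phase 1, then Phase 0, and finally walks that make the state 1-ready. Phase $a$ repeats the following two steps until its batches contain at least $Cm$ vertices in total.

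1. Make the state $a$-ready by walks.
2. If the state is not regular, read all at once a set $I$ violating (3), and call its vertices *seeds*. Otherwise, take the batch of the state and read the unread neighbour of each of its vertices.

A round is *cut short* as soon as its walks have read $100Cm$ vertices, and the next round then begins. The whole procedure *halts* as soon as $U=\emptyset$, or the state is not live, or more than $m$ seeds have been read since the start. All choices are made by fixed rules, so the procedure is a decision tree.

A seed creates at most two edges with exactly one read end. The other reads do not increase the number of such edges. So, until the procedure halts, there are at most $2m$ such edges and at most $2m$ fronts, and Corollary 1 applies. In particular, the batches of a phase contain at most $(C+2)m$ vertices. A round therefore reads at most $M$ vertices, unless it exceeds the limit on seeds.

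Call a round *complete* if it neither halts nor is cut short. For such a round, let $K_a$ be the union of the batches of Phase $a$. Let $Q^*$ be the state in which the last batch was chosen, and put $\varepsilon=\operatorname{osc}(Q^*)>0$ and $\theta=\varepsilon/(240m)$.

**Lemma 4** *Let $Q$ be the final state of a complete round. Every $Z\in Q$, stable or not, has the following properties.*

*(i) If $D\subseteq K_1$ or $D\subseteq K_0$, then $F(Z\triangle D)-F(Z)\ge\theta|D|$.*

*(ii) If $D$ is a union of one-vertex runs of $Z$, all of the same value, then $F(Z\triangle D)-F(Z)\ge-\varepsilon$.*

**Proof:** (i) By symmetry, assume $D\subseteq K_1$. Let $B_1,B_2,\dots$ be the batches of Phase 1 in order, with the sets $\Gamma_1,\Gamma_2,\dots$ of Corollary 1. Each $\Gamma_i$ is contained in $Z$. Once the neighbours of $B_i$ are read, no vertex of $\Gamma_i$ is a front. So $\Gamma_i$ is disjoint from all later batches.

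Remove $D$ from $Z$ one batch at a time, starting with the last. When $D\cap B_i$ is removed, the current set still contains $\Gamma_i$. By (2), (7) and the monotonicity of the oscillation, this removal increases $F$ by at least $\theta|D\cap B_i|$.

(ii) Let $R=U\cup\Pi$, taken in the state $Q$. The fronts of $Q$ have value 1 and those of $Q^*$ have value 0. So all of $R$ was unread in $Q^*$. Choose a stable set $S\in Q$. The set $R$ is a union of runs of $S$. Each vertex of $D\setminus R$ is also a run of $S$, since it and its neighbours have been read.

Suppose that $D$ has value 1, and let $Z'=(Z\setminus R)\cup D$. Then $D\subseteq Z'\subseteq Z$ and $Z'\in Q^*$. Moreover, $Z'\setminus D=S\setminus(R\cup D)$ is a union of runs of $S$. By (2) and stability,
$$F(Z\setminus D)-F(Z)\ \ge\ F(Z'\setminus D)-F(Z')\ \ge\ F(S)-F(Z')\ \ge\ -\varepsilon.$$
If $D$ has value 0, take $Z'=(Z\cup R)\setminus D$. In the same way, $F(Z\cup D)-F(Z)\ge F(Z'\cup D)-F(Z')\ge F(S)-F(Z')\ge-\varepsilon$. □

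### 4.4 Effect of a single round

**Lemma 5** *Fix the history up to the start of a round, and run the round on a uniformly random member of the current cube. The probability that the procedure does not halt during this round is $O(m^{-1/4})$.*

**Proof:** Call a block *fresh* if it is entirely unread at the start of the round. Call an input *good* if the round is complete and the following two conditions hold:

- at least $Cm/4$ vertices of $K_1$ are centres of fresh blocks showing 010;
- at least $Cm/4$ vertices of $K_0$ are centres of fresh blocks showing 101.

*Reduction to good inputs.* Each walk removes an edge between an improper front and an unread vertex, and creates no such edge. There are at most $2m$ of these edges at the start of each phase and at the start of the final walks. A seed adds at most two, and a read next to a batch vertex adds at most one. So there are at most $(2C+12)m\le3Cm$ walks.

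Split each walk into groups of four reads, the last one possibly shorter. Given the past, a group ends its walk with probability at least $1/4$. Indeed, either the unread interval runs out, or the next four vertices include a centre and the vertex read just before it. Cutting the round short requires at least $25Cm$ groups. By Chernoff's bound, this has probability $e^{-\Omega(m)}$.

Next, reading the neighbour of a batch vertex completes the desired string on its block with probability $1/2$. At most $2m$ of these blocks are not fresh, because a non-fresh one contained an edge with exactly one read end at the start of the round. So the probability that the round is complete but the input is not good is also $e^{-\Omega(m)}$. It remains to bound the probability $\pi$ that the input is good.

*A random chain.* Let $J=\lfloor m^{1/4}\rfloor$, $\eta=1/(4J\sqrt M)$, and $t_j=\frac12+j\eta$ for $-J\le j\le J$. We define random inputs $Z_{-J},\dots,Z_J$ in the current cube.

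Independently, each fresh block is *active* with probability $1/4$, and then receives a uniform time $\tau\in[0,1]$. In $Z_j$, an active block shows 010 if $t_j<\tau$, and 101 otherwise. An inactive fresh block shows one of the other six strings, chosen uniformly. The remaining unread vertices receive fair bits. These last two choices are the same for all $j$. Note that $Z_0$ is uniform.

The good inputs form a disjoint union of final states, each fixing at most $M$ further vertices. For such a state $Q$,
$$\Pr(Z_j\in Q)=\Pr(Z_0\in Q)\prod_\ell(1+c_\ell\, j\eta).$$
The product runs over the at most $M$ fresh blocks that contain a read vertex, and the constants $c_\ell\in[-2,2]$ do not depend on $j$. Hence
$$\Pr(Z_j\in Q)\Pr(Z_{-j}\in Q)\ \ge\ \Big(1-\frac1{4M}\Big)^M\Pr(Z_0\in Q)^2\ \ge\ \frac34\Pr(Z_0\in Q)^2.$$
Applying the inequality of arithmetic and geometric means and summing over $Q$, we obtain
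$$\Pr(Z_j\text{ is good})+\Pr(Z_{-j}\text{ is good})\ge\pi.\tag{8}$$

For $i<j$, let $D_{ij}$ be the set of centres of the active blocks with $t_i<\tau\le t_j$. Then $Z_i\cap Z_j=Z_i\setminus D_{ij}$ and $Z_i\cup Z_j=Z_j\cup D_{ij}$. Call the index $i$ *clean* if $Z_i$ is good and
$$F(Z_i\setminus D_{ij})>F(Z_i)\ \text{ for all }j>i,\qquad F(Z_i\cup D_{ji})>F(Z_i)\ \text{ for all }j<i.\tag{9}$$
Two clean indices would contradict submodularity, so there is at most one.

*Good inputs are often clean.* Condition on a good value of $Z_i$. This fixes $K_1$, $K_0$, $\varepsilon$ and $\theta$. Let $I$ be the set of centres of the fresh blocks showing 010, and let $K=K_1\cap I$. The times of these blocks are independent and uniform on $(t_i,1]$. So $D_{ij}$ contains each element of $I$ independently with probability
$$p_j=\frac{t_j-t_i}{1-t_i}\in\big[\eta,\ 2/\sqrt M\,\big].$$

For $D\subseteq I$, put $g(D)=F(Z_i\setminus D)-F(Z_i)$. This function is submodular, and $g\ge-\varepsilon$ by Lemma 4(ii). By (E2), there is $w\ge0$ with $w(I)\le\varepsilon$ such that $h=g+w$ is nonnegative and submodular. By Lemma 4(i), $h(D)\ge\theta|D|$ for all $D\subseteq K$. Consider three events.

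(a) *For all $j>i$, $|D_{ij}\cap K|\ge p_j|K|/2$.* We have $p_j|K|=\Omega(m^{1/4})$. By Chernoff's bound and a union bound, this event fails with probability $o(1)$.

(b) *For all $j>i$, $h(D_{ij})\ge\theta|D_{ij}\cap K|/2$.* Fix $j$ and condition on $D'=D_{ij}\cap K$. Form $\lfloor1/p_j\rfloor$ disjoint random subsets of $I\setminus K$, each distributed as $D_{ij}\setminus K$. Any two of them, $E_1$ and $E_2$, satisfy
$$h(D'\cup E_1)+h(D'\cup E_2)\ge h(D')\ge\theta|D'|.$$
So at most one of them gives a value below $\theta|D'|/2$. The failure probability for this $j$ is therefore at most $1/\lfloor1/p_j\rfloor$. The sum over $j$ is $O(J/\sqrt M)=o(1)$.

(c) *For all $j>i$, $w(D_{ij})\le10p_j\varepsilon$.* As $j$ decreases, $w(D_{ij})/p_j$ is a nonnegative martingale with mean $w(I)\le\varepsilon$. By Doob's maximal inequality, this event fails with probability at most $1/10$.

When all three events hold, every $j>i$ satisfies
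$$g(D_{ij})\ \ge\ p_j\big(\theta|K|/4-10\varepsilon\big)\ \ge\ p_j\varepsilon\,(C/3840-10)\ >\ 0.$$
So the first half of (9) fails with probability at most $1/10+o(1)$. The second half is symmetric, using $K_0$ and the blocks showing 101. For large $N$, the index $i$ is thus clean with conditional probability at least $1/2$.

Since at most one index is clean, $\sum_i\Pr(Z_i\text{ is good})\le2$. With (8), this gives $\pi\le2/J$. □

### 4.5 Proof of Theorem 3

Run the procedure on a uniformly random stable set, so that every state reached is live. The *deficit* of a live state is $|U|-\log|\mathcal S\cap Q|$. It is nonnegative and starts at $\Delta$.

Suppose that some stage of the procedure leads from $Q$ to states $Q'$. Let $p(Q')$ be their probabilities, and let $u(Q')=|Q'|/|Q|$ be their probabilities for a uniform member of $Q$. The expected decrease of the deficit in this stage is the relative entropy
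$$\sum_{Q'}p(Q')\log\frac{p(Q')}{u(Q')}\ \ge\ 0.\tag{10}$$
We use this fact in two ways.

First, take single reading steps as the stages. For a set $I$ of seeds, (10) equals $|I|-\operatorname{Ent}(X\cap I)>\alpha^2|I|$. So the expected total number of seeds is at most $\Delta/\alpha^2$. If $\Delta\ge\alpha^2m/2$, we are done. Otherwise, by Markov's inequality, with probability at least $1/2$ the limit on seeds is never exceeded and all $N$ vertices are read. The expected number $\rho$ of rounds in which the procedure does not halt then satisfies
$$\rho\ge\tfrac12\,(N/M-1).$$

Second, take rounds as the stages. Suppose that a round avoids halting with probability $p$ on a stable input, and with probability $u$ on a uniform input. Merging outcomes cannot increase relative entropy, so (10) is at least $p\log(1/u)-1$. By Lemma 5, $u=O(m^{-1/4})$. The expected number of rounds started is $\rho+1$. Summing over the rounds gives
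$$\Delta\ \ge\ \rho\big(\tfrac14\log m-O(1)\big)-(\rho+1)\ =\ \Omega\Big(\frac{N\log m}{m}\Big)\ =\ \Omega\big(\sqrt{N\log N}\big).\qquad\square$$

## 5 Effect on the all pairs maximum flows

Different pairs may have different essential sets. Nevertheless, the single-pair quantity $\nu(H)$ turns out to be the exact cost per vertex of the all pairs problem.

### 5.1 The number of cuts

**Definition 3** *A cut cover of a network is a family of cuts that contains a minimum $s$–$t$ cut for every pair $(s,t)$ and every $\lambda$. We denote by $\kappa(H,n)$ the least integer such that every $n$-vertex network with pattern $H$ has a cut cover of at most this size.*

The trees of [4] give $\kappa(H,n)\le2^k(n-1)$.

**Theorem 4** *For every fixed pattern $H$, we have $\kappa(H,n)=\nu(H)n+O_H(1)$. Moreover, for every $H$ and every $n\ge|T|+2$,*
$$(n-|T|-1)\,2^{r-2\sqrt{r\log(r+1)}}\ \le\ \kappa(H,n)\ \le\ n+n\sqrt{2^r\nu(H)}.$$

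**Proof:** Write $\nu=\nu(H)$.

*Lower bounds.* Start from a network on $n_0\le n$ vertices in which $(s,t)$ has $\mu$ essential sets. Add a path $s=p_0,p_1,\dots,p_q=t$ with new inner vertices, where $q=n-n_0+1$. Give its edges a common capacity larger than the total constant capacity of the old network.

Let $Y$ be essential for $(s,t)$ in the old network, and let $\lambda$ be zero on $Y$ and large elsewhere. A minimum $p_{i-1}$–$p_i$ cut contains the $i$-th new edge and no other new edge. It therefore induces a minimum $s$–$t$ cut of the old network, and has type $Y$. So the $q\mu$ choices of $(i,Y)$ require different cuts. Apply this to a network attaining $\nu$, and to the network of Theorem 1.

*Upper bounds.* Perturb the capacities so that distinct cuts have distinct values of $c$, preserving all strict inequalities between these values. The minimum cuts of the extreme networks are now unique, and they are also minimum cuts of the original extreme networks. By (1), a family containing all of them is a cut cover of the original network.

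If a minimum $s$–$t$ cut of an extreme network has type $Y$, it is also the minimum $s$–$t$ cut of $G^Y$. So it suffices to keep, in the GH cut tree of each $G^Y$, the edges whose cuts have type exactly $Y$. For $Y=\emptyset$ we keep at most $n-1$ edges. For $Y\ne\emptyset$, a tree edge is kept exactly when it lies on the tree path between the ends of $e$ for every $e\in Y$. The kept edges therefore form a path $R_Y$, possibly empty. Let $\ell_Y$ be its number of edges.

If $u$ and $v$ lie in different nodes of $R_Y$, their unique minimum cut in $G^Y$ has type $Y$. So $Y$ is essential for $(u,v)$. Counting pairs gives $\sum_Y\ell_Y^2\le n^2\nu$. At most $2^r$ of the $\ell_Y$ are nonzero, so $\sum_Y\ell_Y\le n\sqrt{2^r\nu}$.

For the sharper estimate, let $\Lambda(v)=\{Y\ne\emptyset: v\text{ is a node of }R_Y\}$ for $v\notin T$. The empty set is essential for any two distinct vertices $u,v\notin T$. Hence $|\Lambda(u)\cap\Lambda(v)|\le\nu-1$. The vertices with $|\Lambda(v)|\ge\nu$ thus have pairwise different sets $\Lambda(v)$, and there are only $O_H(1)$ of them. Consequently,
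$$\sum_{Y\neq\emptyset}\ell_Y\ \le\ 2^k|T|+\sum_{v\notin T}|\Lambda(v)|\ \le\ (\nu-1)n+O_H(1).$$
Adding the edges kept for $Y=\emptyset$ completes the proof. □

**Corollary 2** *As $k\to\infty$, we have $\kappa(P_k,n)=n\,2^{k-\Theta(\sqrt{k\log k})}$, uniformly for $n\ge k+3$.*

**Proof:** Combine Theorems 3 and 4, noting that $n-k-2\ge n/(k+3)$. □

### 5.2 Storage

A large family of cuts might still have a short description. We now exclude this for arbitrary encodings. The use of one auxiliary vertex per set of terminals follows Krauthgamer and Rika [13]. Here the same auxiliary vertices serve every position of a long path.

**Theorem 5** *Fix $H$, and consider the $n$-vertex networks with pattern $H$ whose constant capacities are integers below $2^B$. Suppose that $n\to\infty$ and $B/\log n\to\infty$. The least worst-case length of an encoding that determines all the functions $f_{s,t}$ exactly is $(\nu(H)+o(1))\,nB$ bits.*

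**Proof:** For the upper bound, describe the cut cover of Theorem 4 by the shapes of its trees and their kept edges, using $O_H(n\log n)$ bits. Store the constant capacity of each of its cuts in $B+O(\log n)$ bits. Then $f_{s,t}(\lambda)$ is the least value of $c(X)+\lambda(\delta(X))$ over the stored cuts that separate $s$ and $t$.

For the lower bound, start from the integer network of Lemma 1, with its family $\mathcal S$ of $\nu(H)$ stable sets. Add a vertex $h_Z$ for each $Z\in\mathcal S$, and a path $s=p_0,\dots,p_q=t$ with $q=n-O_H(1)$, so that there are $n$ vertices in all. Choose arbitrary integers $a_{i,Z}\in[0,2^{B'})$ for $0<i<q$ and $Z\in\mathcal S$, and put $D=n2^{B'}$. Set the capacities in the following order.

1. Join $h_Z$ to each vertex of $Z\cup\{s\}$ with capacity $2D$, to $t$ with capacity $(2|Z|+1)D$, and to each inner vertex $p_i$ with capacity $a_{i,Z}$.
2. Multiply the old capacities by an integer exceeding the total capacity of the edges of item 1.
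3. Give $p_{i-1}p_i$ the capacity $W+\sum_{j\ge i}\sum_Za_{j,Z}$, where the integer $W$ exceeds the total constant capacity outside the path.

All capacities can be taken to be $O_H(D)$. So we may choose $B'=B-\log n-O_H(1)$.

Let $S\in\mathcal S$, and consider a minimum $p_{i-1}$–$p_i$ cut of $G^{\delta(S)}$. By item 3, it contains no other edge of the path, so it separates $s$ from $t$. By item 2 and stability, the side of $s$ meets $T$ exactly in $S$, and the old edges contribute the scaled value of $F(S)$.

The edges from $h_Z$ to $T\cup\{s,t\}$ favour the side of $s$ by $D$ if $Z\subseteq S$. Otherwise they favour the side of $t$ by at least $D$. Since $\sum_ja_{j,Z}<D$, the vertex $h_Z$ lies on the side of $s$ exactly when $Z\subseteq S$. Up to a term independent of $i$, the value of the cut is therefore
$$\sum_{j\ge i}\sum_{Z}a_{j,Z}+\sum_{j\ge i}\sum_{Z\subseteq S}a_{j,Z}+\sum_{j<i}\sum_{Z\not\subseteq S}a_{j,Z}.$$
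Subtracting consecutive values gives
$$f^{\delta(S)}_{p_{i-1},p_i}-f^{\delta(S)}_{p_i,p_{i+1}}=2\sum_{Z\in\mathcal S,\ Z\subseteq S}a_{i,Z}.$$
By induction on $|S|$, the flow functions determine every $a_{i,S}$. Different choices of these integers thus need different encodings, which forces $(1-o(1))\,\nu(H)(q-1)B'$ bits. □

## 6 Conclusion

We have measured how far the description by $2^k$ cut trees can be compressed when the capacities vary independently. For a fixed pattern $H$, the factor $2^k$ is replaced by exactly $\nu(H)$. This holds for the number of cuts, and for storage when the capacities have $\omega(\log n)$ bits. The factor remains $2^k$ precisely for disjoint unions of stars. Among forests, the largest possible saving is $2^{\Theta(\sqrt{k\log k})}$, and paths achieve a saving of this order.

Two questions remain. The first is to find the constant in the exponent of Theorem 3, for which our two bounds are far apart. The second is algorithmic. We obtain small cut covers by pruning all the cut trees, and we do not know whether the same saving can be made in the time needed to compute them.
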